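\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title[Poincar\'e Meets Privacy]{Poincar\'e Meets Privacy:\\ On Efficiently Answering Exponentially Many\\ Quantile Queries to Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

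\begin{document}

\begin{abstract}
Ben-Eliezer, Mikulincer and Zadik privately estimate $M$ directional quantiles of a distribution on $\RR^d$ from a sample of size linear in $M$, and ask for polynomial-time estimators. General query release algorithms reduce $M$ to $d\log M$, but take time exponential in $d$. We show that, at any fixed accuracy, the smaller sample size and polynomial time can be had together whenever the distribution has bounded mean and bounded Poincar\'e constant. Our algorithm is $\eps$-differentially private on all inputs. It uses $n=O(d\min\{\log M,d\}/\eps)$ samples and estimates the marginal law in each of $M$ adaptively chosen directions in time $O(nd)$ per direction. For $M\ge d^2$ and small fixed error this sample size is optimal, even for Gaussian data and unlimited time. The hidden constants are doubly exponential in the inverse accuracy. For isotropic log-concave data the bounds hold up to a power of $\log d$, and in the symmetric case they give a private support function oracle for the floating body which can be used without limit.

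The reason is that a Poincar\'e inequality places the entire cumulant generating function in a ball of radius $O(\sqrt d)$ of a Hilbert space with an explicit kernel. By a separate argument, under only the original minimal assumptions and with polynomial dependence on the accuracy, we reduce $M$ to $\tilde O(\sqrt{dM})$ in expected polynomial time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A curator holds $n$ independent copies of a random vector $X\in\RR^d$. An analyst names a direction $\theta\in\Sph$ and asks for $Q_q(\ip X\theta)$, the $q$-quantile of the marginal in that direction. She then names another direction, and so on, $M$ times in all. Together, these quantiles define the \emph{floating body}
\[
F_q(X)=\bigcap_{\theta\in\Sph}\{x:\ip x\theta\le Q_q(\ip X\theta)\},\qquad q\in(1/2,1).
\]
Without privacy, the curator projects the sample and reads off an order statistic, in time $O(nd)$. We ask how many samples are needed to do the job privately and about as fast.

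\begin{definition}
An interactive algorithm is \emph{$(\eps,\delta)$-differentially private} ($(\eps,\delta)$-DP) if, for every analyst, every two datasets that differ in one record, and every event $S$, the resulting transcripts $T,T'$ satisfy $\PP(T\in S)\le e^\eps\PP(T'\in S)+\delta$. When $\delta=0$ we speak of \emph{pure} privacy, or $\eps$-DP.
\end{definition}

Ben-Eliezer, Mikulincer and Zadik \cite{BMZ} showed that, under very mild conditions, $M$ given quantiles can be estimated to error $\alpha$ with $\eps$-DP from
\begin{equation}\label{eq:bmz}
n=\tilde O\Big(\frac d{\alpha^2}+\frac M{\eps\alpha}\Big)
\end{equation}
samples. Their estimators come from a Lipschitz extension argument which gives no bound on the running time, and they single out polynomial-time implementation as an open problem.

The question is sharpest when $M$ is much larger than $d$. After discretizing $\RR^d$, private multiplicative weights \cite{HR} replaces $M$ in \eqref{eq:bmz} by roughly $d\log M$, at the price of a higher power of $1/\alpha$. However, it maintains a weight for each of exponentially many points. Such a cost cannot be avoided in general: if one-way functions exist, no polynomial-time private algorithm answers $n^{2+o(1)}$ arbitrary counting queries on arbitrary data \cite{Ull}. We show that for quantiles at fixed accuracy, isoperimetry removes the cost.

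\subsection{Our Contributions}

\para{The assumption.} Privacy will always hold for every dataset. Accuracy, in the main result, holds for the following class.

\begin{definition}\label{def:class}
For $\sigma\ge1$, let $\mathcal P_d(\sigma)$ be the set of laws of random vectors $X\in\RR^d$ such that
\begin{enumerate}
\item $\EE e^{|\ip X\theta|}\le4$ for all $\theta\in\Sph$;
\item $\Var f(X)\le\sigma^2\,\EE|\nabla f(X)|^2$ for all polynomials $f$.
\end{enumerate}
\end{definition}

The second condition is a Poincar\'e inequality, and the first fixes the unit of length. A Poincar\'e inequality for smooth functions implies exponential tails \cite{GM}. So every law with bounded mean and bounded Poincar\'e constant lies in $\mathcal P_d(1)$ after division by a constant. Examples are centered strongly log-concave laws and centered Lipschitz images of a Gaussian. By Klartag's theorem \cite{Kla}, every isotropic log-concave law lies in $\mathcal P_d(C\sqrt{\log d})$ after division by an absolute constant. This covers the model example of \cite{BMZ}.

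\para{Many quantiles in polynomial time.} Throughout, put
\[
\lambda=\min\{\log M,\,d\},\qquad 2\le M\le\infty .
\]

\begin{theorem}[informal; see Theorem \ref{thm:marg}]\label{thm:intro1}
Fix $\sigma$ and $\alpha$. There is an $\eps$-DP algorithm which takes
\[
n=O_{\alpha,\sigma}\big(d\lambda/\eps\big)
\]
samples from any law in $\mathcal P_d(\sigma)$ and answers $M$ adaptively chosen directions, in time $O_{\alpha,\sigma}(nd)$ each. With probability $0.9$, every answer is within Wasserstein distance $\alpha$ of the law of $\ip X\theta$. Under $(\eps,\delta)$-DP, it suffices to take $n=O_{\alpha,\sigma}(\sqrt{d\log(1/\delta)}\,\lambda/\eps)$.
\end{theorem}

This yields every quantile around which the marginal density is bounded below. The hidden constant is $(2\sigma)^{\exp(C/\alpha)}$, and improves to $(2\sigma/\alpha)^{C/\alpha^2}$ for subgaussian data. The theorem is therefore about high dimension at fixed accuracy. In that regime, for isotropic log-concave data, $d^2\operatorname{polylog}(d)/\eps$ samples support an unlimited number of questions. For symmetric data the answers approximate the support function of $F_q(X)$ (Corollary \ref{cor:float}). The method also applies to contingency tables of binary distributions with a spectral gap (Corollary \ref{cor:tables}).

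\para{Optimality.} More computation does not improve the dependence on $d$, $M$ and $\eps$.

\begin{theorem}[informal; see Theorem \ref{thm:lower}]
Let $d$ be large and $M\ge d^2$. There are at most $M$ fixed directions such that estimating their $q$-quantiles to a small constant error, for well-conditioned Gaussian data, requires $\Omega(d\lambda/\eps)$ samples under $\eps$-DP. It requires $\Omega(\sqrt d\,\lambda/\eps)$ samples under $(\eps,\delta)$-DP with $\eps\le1$ and $\delta\le\eps/d$.
\end{theorem}

\para{Back to the minimal assumptions.} Without isoperimetry we do not reach $\log M$, but we still improve \eqref{eq:bmz} efficiently.

\begin{theorem}[informal; see Theorem \ref{thm:adm}]\label{thm:intro3}
For distributions that are admissible in the sense of \cite{BMZ}, with constant parameters, an $\eps$-DP algorithm with polynomial expected running time estimates $M$ adaptively chosen quantiles to error $\alpha$ from
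\[
n=\tilde O\Big(\frac d{\alpha^2}+\frac{\min\{M,\sqrt{dM}\}}{\eps\alpha}\Big)
\]
samples.
\end{theorem}

\subsection{Further Comparison with Work on Query Release}

Sample size logarithmic in the number of queries goes back to Blum, Ligett and Roth \cite{BLR}, and for adaptive queries to \cite{RR,HR}. For a universe $\mathcal U$, Fitzsimons \cite{Fit} recently obtained the conjectured pure-DP bound $n=O(\log|\mathcal U|\log M/(\eps\alpha^2))$. Zou \cite{Zou} obtained the same square-root error rate in $n$ in time polynomial in $|\mathcal U|$. These results need no distributional assumption and have far better dependence on $\alpha$ than Theorem \ref{thm:intro1}. In our problem, however, $|\mathcal U|$ is exponential in $d$.

We know of two earlier polynomial-time approaches that apply to $\mathcal P_d(\sigma)$. Adding noise to each answer needs about $M$ samples, or $\sqrt M$ under approximate privacy. Approximating the queries by polynomials, as in \cite{TUV}, needs $d^{k(\alpha)}$ samples, where $k(\alpha)\to\infty$ as $\alpha\to0$. Convex relaxations improve such exponents by a constant factor: for $k$-way tables on arbitrary data, \cite{DNT} needs about $d^{\lceil k/2\rceil/2}$ records. In Theorem \ref{thm:intro1} the exponent of $d$ does not depend on $\alpha$, and is optimal.

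\subsection{General Approach}

The proof of Theorem \ref{thm:intro1} has three steps.
\begin{itemize}
\item[1.] We show that the \emph{logarithm} of the characteristic function, near the origin, is a linear function of an unknown Hilbert space vector of squared norm $O(d)$.
\item[2.] We guess each answer from a current hypothesis, check the guess privately, and pay for privacy only when it is wrong. This is the scheme of \cite{RR,HR,GRU}. Our hypothesis is not a distribution. It is a vector in the Hilbert space, corrected by the classical Widrow--Hoff rule, and by Step 1 it needs only $O(d)$ corrections at fixed accuracy.
\item[3.] We recover each marginal from its low frequencies by analytic continuation. This step is one-dimensional, and it is the only source of the large constants.
\end{itemize}

\subsection{Future Directions}

We do not know whether Theorem \ref{thm:intro1} holds with constants polynomial in $1/\alpha$. Nor do we know whether a sample size polynomial in $d$ and $\log M$ is attainable in polynomial time for all admissible distributions. Our results concern quantile and support function queries. They do not give polynomial-time versions of the Steiner point estimator or the sampler of \cite{BMZ}.

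\section{Why Cumulants?}

The $k$th moment of $\ip X\theta$ is linear in the tensor $\EE X^{\otimes k}$, so one could try to learn this tensor online. The usual bound on the number of mistakes is its squared Euclidean norm. For a Gaussian and even $k$ this is of order $d^{k/2}$, because moments contain products of lower-order terms. Taking a logarithm removes these products.

Write the cumulant generating function near the origin as
\[
\Lambda(\xi)=\log\EE e^{\ip\xi X}=\sum_{j\ge1}\ip{\Lambda_j}{\xi^{\otimes j}},
\]
where $\Lambda_j$ is a real symmetric tensor of order $j$. The norm $\|\cdot\|$ of a tensor is the Euclidean norm of its array of entries.

\begin{lemma}\label{lem:cum}
If the law of $X$ is in $\mathcal P_d(\sigma)$, then for every $j\ge1$,
\begin{equation}\label{eq:cum}
\|\Lambda_{j+1}\|^2\le\frac{\sigma^{2j}}{(j+1)^2}\sum_{i=1}^d\Var X_i .
\end{equation}
Consequently $\sum_{j\ge1}\sigma^{-2j}\|\Lambda_j\|^2\le\EE|X|^2\le6d$.
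\end{lemma}

The variance bound \eqref{eq:appell} below was used by Li and Liu \cite{LL} to cluster mixtures, and the Poincar\'e inequality is iterated in a similar way in \cite{KS}. Estimates for the third cumulant are familiar from work on the Kannan--Lov\'asz--Simonovits conjecture \cite{Eld}. Our contribution is to use such bounds for private query answering.

\begin{proof}
Define the Appell polynomials $A_j(x)$, which are symmetric tensors with polynomial entries, by
\[
e^{\ip\xi x-\Lambda(\xi)}=\sum_{j\ge0}\ip{A_j(x)}{\xi^{\otimes j}} .
\]
We compare Taylor coefficients in $\xi$. The left side has expectation $1$, so $A_0=1$ and $\EE A_j(X)=0$ for $j\ge1$. Differentiating in $x_i$ multiplies the left side by $\xi_i$. Since the tensors $\xi^{\otimes j}$ span the symmetric tensors, every symmetric $T$ of order $j$ satisfies
\begin{equation}\label{eq:deriv}
\partial_i\ip{A_j(x)}T=\ip{A_{j-1}(x)}{T_i},
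\end{equation}
where $T_i$ is the slice of $T$ with first index $i$. The Poincar\'e inequality gives
\[
\EE\ip{A_j(X)}T^2\le\sigma^2\sum_i\EE\ip{A_{j-1}(X)}{T_i}^2 .
\]
As $\sum_i\|T_i\|^2=\|T\|^2$, induction yields
\begin{equation}\label{eq:appell}
\EE\ip{A_j(X)}T^2\le\sigma^{2j}\|T\|^2 .
\end{equation}

Next, $\partial_i\Lambda(\xi)=\EE[X_ie^{\ip\xi X-\Lambda(\xi)}]$, so $(j+1)(\Lambda_{j+1})_i=\EE[X_iA_j(X)]$. For $j\ge1$ we may center $X_i$ in this formula. By Cauchy--Schwarz and \eqref{eq:appell},
\[
(j+1)\,|\ip{(\Lambda_{j+1})_i}T|\le\sigma^j\sqrt{\Var X_i}\,\|T\| .
\]
Take $T=(\Lambda_{j+1})_i$, cancel its norm, square, and sum over $i$. This proves \eqref{eq:cum}. The last assertion follows from $\Lambda_1=\EE X$, $\sigma\ge1$, $\sum_{j\ge2}j^{-2}<1$ and $t^2\le2(e^{|t|}-1)$.
\end{proof}

\section{Preliminaries}

From now on $\eps\in(0,1]$, and $\delta\in(0,1/2]$ in statements about approximate privacy. The letters $C,c$ denote positive absolute constants, and $B_p$ is the Euclidean unit ball of $\RR^p$. Running time counts operations on real numbers, including elementary functions, rounding, and draws from standard one-dimensional distributions. In privacy proofs we may assume that the analyst is deterministic.

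\subsection{Checking a Guess Privately}\label{sec:sv}

We use the following standard facts \cite[Chapter 3]{DR}. Here $\Lap(s)$ is the Laplace law with scale $s$.
\begin{enumerate}
\item Adding independent $\Lap(s)$ variables to the coordinates of a statistic with $\ell_1$-sensitivity $\Delta$ is $(\Delta/s)$-DP.
\item (Sparse vector.) Perturb a threshold once by $\Lap(s)$. Perturb each of a sequence of adaptively chosen statistics of sensitivity $\Delta$ by a fresh $\Lap(2s)$, and stop at the first that exceeds the threshold. The outcomes of the comparisons are $(2\Delta/s)$-DP.
\item Running $U$ algorithms adaptively, each $\eps_0$-DP, is $U\eps_0$-DP. It is also $(\eps,\delta)$-DP if $\delta\le1/e$ and $\eps_0\le\eps/\sqrt{8U\log(1/\delta)}$.
\end{enumerate}

\subsection{From the Sample to the Distribution}

The next lemma is a version of the transfer theorems of adaptive data analysis \cite{BNSSSU,JLNRSS}. We write $\bar\phi$ for the average of $\phi$ over the sample and $\EE\phi$ for its population mean.

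\begin{lemma}\label{lem:transfer}
Let $\tau\in(0,1]$ and $\delta'\ge0$. Suppose a $(\tau,\delta')$-DP algorithm, run on an i.i.d.\ sample, outputs a finite list of pairs $(\phi,a)$, where $\phi$ is a $B_p$-valued function and $a\in B_p$. If with probability at least $1-\beta$ all pairs satisfy $|a-\bar\phi|\le t$, then with probability at least $1-2(\beta+\delta')/\tau$ all pairs satisfy $|a-\EE\phi|\le t+5\tau$.
\end{lemma}

\begin{proof}
Let $E$ be the event that some pair violates the conclusion. On $E$, take the first such pair, let $v$ be the unit vector along $a-\EE\phi$, and put $\psi=1+\ip v\phi$. Off $E$ put $\psi=0$. Thus $\psi$ is a $[0,2]$-valued function determined by the output. Exchanging a record $Y$ with a fresh copy $Y'$ and using privacy gives
\[
\EE\psi(Y)\le e^\tau\EE\psi(Y')+2\delta'\le\EE\psi(Y')+4\tau\PP(E)+2\delta'.
\]
Averaging over the records, $\EE[\mathbf 1_E\ip v{\bar\phi-\EE\phi}]\le4\tau\PP(E)+2\delta'$. The hypothesis gives $\EE[\mathbf 1_E\ip v{a-\bar\phi}]\le t\PP(E)+2\beta$. The two left sides add up to at least $(t+5\tau)\PP(E)$, so $\tau\PP(E)\le2(\beta+\delta')$.
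\end{proof}

\subsection{Wasserstein Distance and Quantiles}

For laws on $\RR$ with distribution functions $F,F'$, recall that $W_1=\int|F-F'|$. Suppose the first law has density at least $L$ within distance $r$ of its $q$-quantile $Q$. Let $Q'$ be the $q$-quantile of the second, and let $\alpha\le r$. If $Q'>Q+\alpha$, then $F(t)-F'(t)\ge L(t-Q)$ on $[Q,Q+\alpha]$. The case $Q'<Q-\alpha$ is symmetric. Hence
\begin{equation}\label{eq:quant}
W_1<L\alpha^2/2\quad\Longrightarrow\quad|Q-Q'|\le\alpha .
\end{equation}

\section{A Meta Algorithm for Linearizable Queries}

\para{Linearizable queries.} A \emph{query system} consists of the following public objects:
\begin{itemize}
\item a real Hilbert space $H$;
\item for each query $\xi$, a map $\phi_\xi$ from the data domain to $B_p$ and a linear map $\Psi_\xi:H\to\RR^p$ of norm at most $1$;
\item two $\Gamma$-Lipschitz maps $\lin:B_p\to\RR^p$ and $\inv:\RR^p\to B_p$, where $\Gamma\ge1$.
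\end{itemize}
The correct answer to $\xi$ is $m_\xi=\EE\phi_\xi(X)$.

\begin{definition}
Let $D\ge1$. The law of $X$ is \emph{$D$-linearizable} if there is $w^*\in H$ with $\|w^*\|^2\le D$ such that, for all $\xi$,
\[
\lin(m_\xi)=\Psi_\xi w^*\qquad\text{and}\qquad\inv(\Psi_\xi w^*)=m_\xi .
\]
\end{definition}

\para{The meta theorem.}

\begin{theorem}\label{thm:meta}
Fix a query system, $\eta\in(0,1)$ and $2\le N<\infty$. There is an $\eps$-DP algorithm which, for every $D$-linearizable law, answers $N$ adaptively chosen queries, all within Euclidean distance $\eta$ with probability $0.9$, provided that
\[
n\ge(2p\Gamma/\eta)^C\,\frac{D\log N}\eps .
\]
Under $(\eps,\delta)$-DP, the factor $D$ may be replaced by $\sqrt{D\log(1/\delta)}$. Each query costs $n$ evaluations of $\phi_\xi$, at most $n$ multiplications by $p\times p$ matrices of the form $\Psi_\xi\Psi_{\xi'}^*$, and at most one evaluation each of $\lin$ and $\inv$.
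\end{theorem}

We prove this in Section \ref{sec:proof}.

\section{Applications}

\para{The characteristic function at low frequency.} At this stage the dependence on the accuracy is polynomial.

\begin{corollary}\label{cor:fourier}
For laws in $\mathcal P_d(\sigma)$, the conclusion of Theorem \ref{thm:meta} holds for the queries $\EE e^{i\ip\xi X}$, $|\xi|\le1/(4\sigma)$, with $p=\Gamma=2$ and $D=6d$. Each query takes time $O(nd)$.
\end{corollary}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$ and let $\phi_\xi(x)=e^{i\ip\xi x}$. Let $H$ be the Hilbert sum of the spaces $(\RR^d)^{\otimes j}$, $j\ge1$, and put
\[
\Psi_\xi w=\sum_{j\ge1}i^j\ip{w_j}{(\sigma\xi)^{\otimes j}},\qquad w^*_j=\sigma^{-j}\Lambda_j .
\]
Since $|\sigma\xi|\le1/4$, Cauchy--Schwarz shows that $\Psi_\xi$ has norm at most $1$. Lemma \ref{lem:cum} gives $\|w^*\|^2\le6d$.

For $\theta\in\Sph$, the series $\sum_j\ip{\Lambda_j}{\theta^{\otimes j}}z^j$ converges for $|z|<1/\sigma$. Its exponential equals $\EE e^{z\ip\theta X}$ near $0$, and hence on that whole disc. Also $|m_\xi-1|\le|\xi|\log4\le1/2$ for every query $\xi$. By continuity, $\Psi_\xi w^*$ is the principal logarithm of $m_\xi$. So we may take $\lin$ to be the projection onto the disc $\{|z-1|\le1/2\}$ followed by the logarithm, and
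\[
\inv(u)=\exp\big(\min\{\operatorname{Re}u,0\}+i\operatorname{Im}u\big).
\]
Both maps are $2$-Lipschitz.

The real part of $\Psi_\xi w$ involves the even $j$, and the imaginary part the odd $j$. With $s=\sigma^2\ip\xi{\xi'}$, we get
\[
\Psi_\xi\Psi_{\xi'}^*=\operatorname{diag}\Big(\frac{s^2}{1-s^2},\ \frac s{1-s^2}\Big),
\]
which is computed in time $O(d)$. No tensor is ever stored.
\end{proof}

\para{Simultaneous estimation of marginals.} To pass from low frequencies to the whole law we need a stability estimate, proved in Section \ref{sec:cont}.

\begin{lemma}\label{lem:cont}
Let $\alpha\in(0,1)$ and $\sigma\ge1$. Let $\nu,\nu'$ be laws on $\RR$ under which $e^{|x|}$ has integral at most $5$. Suppose their characteristic functions differ by at most $10\eta$ on $[-1/(4\sigma),1/(4\sigma)]$. If $\eta\le(2\sigma)^{-\exp(C/\alpha)}$, then $W_1(\nu,\nu')\le\alpha$. If $e^{x^2}$ also has integral at most $5$ under both laws, then $\eta\le(2\sigma/\alpha)^{-C/\alpha^2}$ suffices.
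\end{lemma}

\begin{theorem}\label{thm:marg}
Let $\alpha\in(0,1)$, $\sigma\ge1$, $2\le M\le\infty$ and $K=(2\sigma)^{\exp(C/\alpha)}$. There is an $\eps$-DP algorithm which, given
\[
n\ge Kd\lambda/\eps
\]
samples from any law in $\mathcal P_d(\sigma)$, answers each of $M$ adaptively chosen directions $\theta$ with a finitely supported law on $\RR$, in time $Knd$. With probability $0.9$, every answer is within $W_1$-distance $\alpha$ of the law of $\ip X\theta$.

Under $(\eps,\delta)$-DP, $n\ge K\sqrt{d\log(1/\delta)}\,\lambda/\eps$ suffices. If it is also known that $\EE e^{\ip X\theta^2}\le4$ for all $\theta\in\Sph$, one may take $K=(2\sigma/\alpha)^{C/\alpha^2}$.
\end{theorem}

\begin{proof}
Round the coordinates of $\theta$ toward zero to multiples of $\alpha/(4\sqrt d)$, and call the result $\theta'$. Then $|\theta'|\le1$ and $\EE|\ip X{\theta-\theta'}|\le(\alpha/4)\log4\le\alpha/2$. The grid cubes centered at the possible values of $\theta'$ have disjoint interiors and lie in a ball of radius $2$. Comparing volumes, there are at most $(C/\alpha)^d$ such values. We keep the answers in a search tree and repeat the stored answer when a value recurs.

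Let $\eta$ be given by Lemma \ref{lem:cont} for accuracy $\alpha/2$. For a new $\theta'$, submit to Corollary \ref{cor:fourier} the queries $t\theta'$, where $t\in\eta\mathbb Z$ and $|t|\le1/(4\sigma)$. Denote the answers by $a_t$. The total number of queries is at most $\min\{M,(C/\alpha)^d\}/\eta$, which gives the stated sample sizes. Everything else is post-processing. Assume from now on that all answers are $\eta$-accurate.

Let $\nu$ be the law of $Z=\ip X{\theta'}$. Output a law $\nu'$ on $\eta\mathbb Z\cap[-6/\eta,6/\eta]$ such that $\int e^{|x|}d\nu'\le5$ and, for every queried $t$, the real and imaginary parts of $\widehat{\nu'}(t)-a_t$ are at most $2\eta$ in absolute value. (If none is found, output a point mass.) This is a linear program of size polynomial in $1/\eta$.

To see that it is feasible, round $Z$ toward zero to the nearest point $Z'$ of the allowed support. Then $\EE e^{|Z'|}\le4$ and
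\[
\EE|Z-Z'|\le\eta+(\eta/6)\,\EE Z^2\le2\eta .
\]
Since $|t|\le1/4$, the law of $Z'$ matches each $a_t$ within $3\eta/2$. Thus the inequalities hold with slack, and the program can be solved in time polynomial in $1/\eta$ after rounding its coefficients.

For any solution, $|\widehat\nu-\widehat{\nu'}|\le4\eta$ at the queried points. This difference is $4$-Lipschitz, because both laws have first absolute moment at most $\log5$. So it is at most $10\eta$ on the whole interval, and Lemma \ref{lem:cont} gives $W_1(\nu,\nu')\le\alpha/2$. In the subgaussian case add the constraint $\int e^{x^2}d\nu'\le5$, which $Z'$ also satisfies with slack.
\end{proof}

\para{Quantiles and the floating body.} By \eqref{eq:quant}, running Theorem \ref{thm:marg} with accuracy $L\alpha^2/4$ gives the $q$-quantiles within $\alpha\le r$, whenever the marginal densities are at least $L$ within distance $r$ of them. For log-concave laws this condition is automatic.

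\begin{corollary}\label{cor:float}
Fix $q\in(1/2,1)$ and $\alpha>0$. For $d\ge3$ there is an $\eps$-DP algorithm which takes
\[
n=(\log d)^{O_{\alpha,q}(1)}\,d\lambda/\eps
\]
samples of any isotropic log-concave $X$ and, with probability $0.9$, returns $Q_q(\ip X\theta)$ within $\alpha$ for each of $M\le\infty$ adaptively chosen directions. Each answer takes time $(\log d)^{O_{\alpha,q}(1)}nd$. If $X$ is symmetric, the answers are within $\alpha$ of the support function of $F_q(X)$.
\end{corollary}

\begin{proof}
The marginals are isotropic and log-concave. So they have uniformly exponential tails, and their densities satisfy $c\min\{F,1-F\}\le f\le1$ \cite{Bob99,LV}. We may therefore take $r=(1-q)/2$ and $L=c(1-q)/2$, and assume $\alpha\le r$. The Poincar\'e constant of $X$ is at most $C\log d$ \cite{Kla}. Apply Theorem \ref{thm:marg} to a constant multiple of $X$, with $\sigma=C\sqrt{\log d}$.

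For symmetric log-concave $X$, the map $\theta\mapsto Q_q(\ip X\theta)$ is a norm on $\RR^d$ \cite{MR,Bob10}. It is therefore the support function of $F_q(X)$.
\end{proof}

\para{Contingency tables.} Let $X\in\{-1,1\}^d$, $d\ge2$, and suppose that for some $\sigma\ge1$,
\begin{equation}\label{eq:glauber}
\Var f(X)\le\sigma^2\sum_i\EE\Var\big(f(X)\mid(X_j)_{j\ne i}\big)\qquad\text{for all }f .
\end{equation}
This says that the Glauber dynamics has spectral gap at least $1/(\sigma^2d)$.

\begin{corollary}\label{cor:tables}
Fix $k$ and $\sigma$. For laws satisfying \eqref{eq:glauber}, all probabilities $\PP(X_S=y)$ with $|S|=k$ can be released within $\alpha\in(0,1)$, with probability $0.9$, in time $O_k(nd^k)$. Under $\eps$-DP one may take $n=O_{k,\sigma}(\alpha^{-C}d\log d/\eps)$. Under $(\eps,\delta)$-DP one may take $n=O_{k,\sigma}(\alpha^{-C}\sqrt{d\log(1/\delta)}\log d/\eps)$.
\end{corollary}

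\begin{proof}
For multilinear $f$, \eqref{eq:glauber} implies $\Var f\le\sigma^2\EE|\nabla f|^2$. Call a symmetric tensor off-diagonal if its entries with a repeated index vanish. For such $T$ the slices are off-diagonal too, and applying \eqref{eq:deriv} twice shows that $\ip{A_j(x)}T$ is multilinear. Hence \eqref{eq:appell} holds for off-diagonal $T$, and \eqref{eq:cum} holds for the off-diagonal part of $\Lambda_{j+1}$.

The off-diagonal entries of $j!\,\Lambda_j$ are the joint cumulants $\kappa(J)$ of the sets $J$ of $j$ coordinates. So $w^*=(\kappa(J))_{1\le|J|\le k}$ has squared norm $O_{k,\sigma}(d)$.

For a query $S$, let $p=2^k-1$ and $\phi_S(x)=p^{-1/2}(\prod_{i\in J}x_i)_{\emptyset\ne J\subset S}$. Let $\Psi_S$ restrict a vector to the coordinates $J\subset S$. Take for $\lin$ the polynomial map from these normalized moments to cumulants. Its inverse is also polynomial. Define $\inv$ by projecting onto a ball containing $\lin(B_p)$, applying this inverse, and projecting onto $B_p$. Then $\Gamma=O_k(1)$. Apply Theorem \ref{thm:meta} with $\eta=\alpha$ and $N=d^k$. By Fourier inversion on $\{-1,1\}^S$, each probability has error at most $2^{-k}p\alpha\le\alpha$.
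\end{proof}

\section{Proofs of Theorem \ref{thm:meta} and Lemma \ref{lem:cont}}\label{sec:proof}

\subsection{Definition of the Algorithm}

Set
\[
\tau=\frac\eta{48\Gamma^2},\qquad\beta=\frac\tau{100},\qquad U=\Big\lfloor\frac{22\Gamma^2D}{\eta^2}\Big\rfloor+1,\qquad s=\frac\tau{4\sqrt p\,\log((p+3)N/\beta)} .
\]
Start with $w=0$ and a threshold $\eta/2+\Lap(s)$. On a query $\xi$, proceed as follows.
\begin{enumerate}
\item Form the guess $g=\inv(\Psi_\xi w)$.
\item If $|g-\bar\phi_\xi|+\Lap(2s)$ is below the threshold, answer $g$.
\item Otherwise make an \emph{update}. Add independent $\Lap(s)$ noise to the coordinates of $\bar\phi_\xi$, project onto $B_p$, and answer with the result $a$. Then set
\[
w\leftarrow w+\Psi_\xi^*\big(\lin(a)-\Psi_\xi w\big)
\]
and draw a fresh threshold.
\end{enumerate}
The algorithm halts after its $U$th update. The vector $w$ is stored as a list of at most $U\le n$ terms of the form $\Psi_{\xi'}^*v$, $v\in\RR^p$. This gives the stated cost.

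\subsection{Privacy Guarantees}

The hypothesis $w$ is a function of the past queries, comparisons and answers. The statistic $|g-\bar\phi_\xi|$ has sensitivity $2/n$, and $\bar\phi_\xi$ has $\ell_1$-sensitivity $2\sqrt p/n$. By Section \ref{sec:sv}, each stretch of the interaction, up to and including the next update, is $\eps_0$-DP with $\eps_0=6\sqrt p/(ns)$. There are at most $U$ stretches, whatever the dataset is.

For the first sample size in the theorem, $U\eps_0\le\eps\tau$, so the algorithm is $\eps\tau$-DP. For the second, it is $(\eps\tau,\min\{\delta,\beta\})$-DP. In both cases it has the required privacy, and it is also $(\tau,\beta)$-DP.

\subsection{Accuracy}

At most $(p+3)N$ Laplace variables are drawn. With probability at least $1-\beta$, all have absolute value at most $\tau/(2\sqrt p)$. In that case every answer is within $\eta/2+\tau$ of $\bar\phi_\xi$, and in every update
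\[
|a-\bar\phi_\xi|\le\tau,\qquad|g-\bar\phi_\xi|\ge\eta/2-\tau .
\]
Apply Lemma \ref{lem:transfer} once to the list of all answers, and once to the list of answers given in updates. Outside an event of probability $\beta+8\beta/\tau<0.1$, every answer is within $\eta/2+6\tau\le\eta$ of $m_\xi$, and in every update
\begin{equation}\label{eq:upd}
|a-m_\xi|\le6\tau,\qquad|g-m_\xi|\ge\eta/2-8\tau\ge\eta/4 .
\end{equation}

It remains to show that the algorithm does not halt early. In an update, write $u=\Psi_\xi(w^*-w)$ and $z=\lin(a)-\lin(m_\xi)$. The new hypothesis is $w'=w+\Psi_\xi^*(u+z)$. Both $\inv$ and $\lin$ are $\Gamma$-Lipschitz, so \eqref{eq:upd} gives $|u|\ge\eta/(4\Gamma)$ and $|z|\le\eta/(8\Gamma)$. Since $\Psi_\xi^*$ is a contraction,
\[
\|w^*-w\|^2-\|w^*-w'\|^2\ \ge\ 2\ip u{u+z}-|u+z|^2\ =\ |u|^2-|z|^2\ \ge\ \frac{\eta^2}{22\Gamma^2}.
\]
Initially $\|w^*-w\|^2\le D$, so fewer than $U$ updates occur. This proves Theorem \ref{thm:meta}. \qed

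\subsection{Analytic Continuation}\label{sec:cont}

We use an explicit case of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $G$ be holomorphic on the unit disc, with $|G|\le1$. Suppose $|G|\le\eta<1$ on $[-b,b]$, where $0<b\le1/5$. Then $|G(w)|\le\eta^{(1-|w|)/(3\log(2/b))}$ for all $|w|<1$.
\end{lemma}

\begin{proof}
Write $w=\frac b2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$, and let $h(w)=\log|\zeta|$. The function $h$ is continuous, vanishes on $[-b,b]$, and is harmonic elsewhere. Also $\big||\zeta|-2|w|/b\big|\le1$. Hence $h\ge\log(2/b-1)$ on the unit circle, and $h\le\log(1/b+1)$ for $|w|\le1/2$. The maximum principle on the slit disc gives
\[
\log|G(w)|\le\Big(1-\frac{h(w)}{\log(2/b-1)}\Big)\log\eta .
\]
For $|w|\le1/2$ the factor in parentheses is at least $\log(3/2)/\log(2/b)\ge1/(3\log(2/b))$. For $|w|>1/2$, the three circles theorem multiplies this exponent by $\log(1/|w|)/\log2\ge1-|w|$.
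\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Put $g=\widehat\nu-\widehat{\nu'}$, $T=16/\alpha$ and $\gamma=\sup_{|t|\le T}|g(t)|$. Let $V$ have density proportional to $(\sin x/x)^4$. Then $\EE V^2=3/4$, and the characteristic function of $V$ vanishes outside $[-4,4]$.

Convolve both laws with the law of $\alpha V/4$. Each moves by at most $\alpha/4$ in $W_1$. The resulting densities $f,f'$ have second moments at most $9$, and Fourier inversion gives $|f-f'|\le T\gamma/\pi$. By Kantorovich duality, for every $R>0$,
\[
W_1(\nu,\nu')\le\frac\alpha2+\int|x|\,|f-f'|\,dx\le\frac\alpha2+\frac{R^2T\gamma}\pi+\frac{18}R .
\]
Taking $R=72/\alpha$, we see that it suffices to prove $\gamma\le c\alpha^4$.

The function $g$ is holomorphic and bounded by $10$ on $\{|\operatorname{Im}z|<1\}$. Apply Lemma \ref{lem:two} to $G(w)=g(\operatorname{artanh}w)/10$, with $b=1/(8\sigma)$. Since $1-\tanh T\ge e^{-2T}$,
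\[
\gamma\le10\,\eta^{\,e^{-2T}/(3\log(16\sigma))}.
\]
This is at most $c\alpha^4$ when $\eta\le(2\sigma)^{-\exp(C/\alpha)}$.

In the subgaussian case $g$ is entire and $|g(z)|\le10e^{|z|^2/4}$. Apply Lemma \ref{lem:two} to $G(w)=g(2Tw)/(10e^{T^2})$, with $b=1/(8\sigma T)$. We get $\gamma\le10e^{T^2}\eta^{1/(6\log(16\sigma T))}$, which is at most $c\alpha^4$ when $\eta\le(2\sigma/\alpha)^{-C/\alpha^2}$.
\end{proof}

\section{Matching Lower Bounds}

The Gaussians in the next theorem lie in $\mathcal P_d(1)$ after division by a constant, and their marginal densities are bounded below near the quantiles. So, at small fixed accuracy and for $M\ge d^2$, Theorem \ref{thm:marg} is optimal up to a constant under pure privacy. Under approximate privacy with $\delta\le\eps/d$, it is optimal up to $O(\sqrt{\log(1/\delta)})$.

The proof applies two standard methods to a block construction: packing \cite{HT}, and fingerprinting \cite{BUV} in the form of a score attack \cite{CWZ}. When $\lambda=d$, the bounds have the same order as those known for estimating a covariance matrix in operator norm; see \cite{Nar}.

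\begin{theorem}\label{thm:lower}
For each $q\in(1/2,1)$ there is $\alpha_q>0$ such that the following holds for all large $d$ and all $M\ge d^2$. There is a set of at most $M$ directions with this property. Suppose an algorithm estimates all their $q$-quantiles within $\alpha_q$, with probability $0.9$, for every $N(0,\Sigma)$ with $I/49\preceq\Sigma\preceq49I$. If it is $\eps$-DP, then $n\ge cd\lambda/\eps$. If it is $(\eps,\delta)$-DP with $\delta\le\eps/d$, then $n\ge c\sqrt d\,\lambda/\eps$.
\end{theorem}

\begin{proof}
Let $b=\lfloor\lambda/10\rfloor$ and $k=b\lfloor d/(2b)\rfloor$, so that $d/4\le k\le d/2$. Consider block diagonal $k\times k$ matrices $W$ with blocks of size $b$. They form a space of dimension $kb$. A record is
\[
X=(g,\ Wg+g',\ g''),
\]
where $g,g'\in\RR^k$ and $g''\in\RR^{d-2k}$ are independent standard Gaussians. If $\|W\|_{\rm op}\le6$, the linear map defining $X$ and its inverse have norm at most $7$, so the covariance is in the stated range.

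For each block use the directions $(u,\pm v,0)/\sqrt2$, where $u,v$ range over a $1/4$-net of the unit sphere of that block, of size at most $9^b$. There are at most $d\cdot81^b\le M$ directions. The variances in the two directions $(u,\pm v,0)/\sqrt2$ differ by $2\ip v{Wu}$. The $q$-quantile of a centered Gaussian is a fixed positive multiple of its standard deviation. So, if $\alpha_q$ is small, accurate answers determine every $\ip v{Wu}$ within $10^{-3}$.

Let $\hat W$ be a block diagonal matrix of operator norm at most $6$ consistent with these estimates, or $0$ if there is none. The operator norm of a block is at most twice the maximum absolute value of its bilinear form on the net. Hence
\begin{equation}\label{eq:est}
\PP\big(\|\hat W-W\|_{\rm op}\le1/200\big)\ge0.9\qquad\text{whenever }\|W\|_{\rm op}\le6 .
\end{equation}

\emph{Pure privacy.} By a volume comparison, the ball $\|W\|_{\rm op}\le6$ contains a $1$-separated set of size at least $6^{kb}$. The corresponding events in \eqref{eq:est} are disjoint. On any one fixed dataset, each has probability at least $0.9e^{-\eps n}$. Thus $\eps n\ge kb\log6+\log0.9\ge cd\lambda$.

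\emph{Approximate privacy.} Draw the entries of the blocks independently from $N(0,1/b)$. A block has operator norm above $6$ with probability at most $e^{-8b}$, and $b\ge(\log d)/6$. So, with probability $1-o(1)$, we have $\|W\|_{\rm op}\le6$ and $0.99k\le\|W\|^2\le1.01k$. Always $\|\hat W\|\le6\sqrt k$.

For such typical $W$, the inner product $\ip{\hat W}W$ is at least $0.98k$ on the event in \eqref{eq:est}, and at least $-6.1k$ otherwise. Atypical $W$ contribute $o(k)$, by Cauchy--Schwarz. Therefore $\EE\ip{\hat W}W\ge k/4$ for large $d$.

Let $S_i$ be the block diagonal part of $g'g^{\mathsf T}$ for the $i$th record. It is the gradient in $W$ of the log-likelihood of that record. The gradient of the log-density of the prior is $-bW$. Integrating by parts in $W$, with the data held fixed, gives
\begin{equation}\label{eq:score}
\sum_{i=1}^n\EE\ip{\hat W}{S_i}=b\,\EE\ip{\hat W}W\ge kb/4 .
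\end{equation}

Let $\hat W'$ be the estimate when the $i$th record is replaced by a fresh copy, and put $Z'=\ip{\hat W'}{S_i}$. Given $W$, the two factors are independent. So $\EE Z'=0$ and $\EE Z'^2=\EE\|\hat W'\|^2\le36k$. Now condition on $W$ and both datasets, and apply privacy to the positive and negative parts of $\ip{\hat W}{S_i}$, which are at most $6\sqrt k\|S_i\|$. Since $\EE\|S_i\|\le\sqrt{kb}\le d$,
\[
\EE\ip{\hat W}{S_i}\le\EE Z'+(e^\eps-1)\EE|Z'|+12\delta\sqrt k\,\EE\|S_i\|\le24\eps\sqrt k .
\]
Comparing with \eqref{eq:score} gives $n\ge b\sqrt k/(96\eps)$.
\end{proof}

\section{Polynomial Time Under the Minimal Assumptions}

In this section there is no Poincar\'e inequality. We use three of the four admissibility conditions of \cite{BMZ}, with known parameters:
\begin{itemize}
\item every directional $q$-quantile lies in $[-R,R]$;
\item every marginal has density at least $L$ within distance $r$ of its $q$-quantile;
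\item with probability $0.99$, all $n$ records have norm at most $B=\operatorname{poly}(n,d)$.
\end{itemize}

\begin{theorem}\label{thm:adm}
Under these conditions, for $\alpha\le r$ and $M<\infty$, there is an $\eps$-DP algorithm which estimates the $q$-quantiles in $M$ adaptively chosen directions, all within $\alpha$ with probability $0.9$, from
\[
n=\tilde O\Big(\frac d{L^2\alpha^2}+\frac{\min\{M,\sqrt{dM}\}}{\eps L\alpha}\Big)
\]
samples. Its expected time per direction is $\tilde O(nd)$. Here $\tilde O$ hides logarithmic factors in all parameters.
\end{theorem}

\subsection{A Pure Version of the Gaussian Mechanism}

Gaussian noise fails to be purely private only because of its far tails. We repair the tails by inserting, with small probability, a few fictitious records. Error of order $\sqrt{N\log|\mathcal U|}/\eps$ for $N$ queries is familiar from the geometric mechanisms of \cite{HT}, and Zou \cite{Zou} also perturbs the input to avoid the cost of composition under pure privacy. What matters here is that the perturbation is sparse, so the universe is never enumerated.

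\begin{proposition}\label{prop:ghost}
Let $\mathcal U$ be a finite universe. There is an $\eps$-DP algorithm which, given $N$ adaptively chosen functions $f_t:\mathcal U\to[0,1]$, returns each sum $\sum_if_t(x_i)$. With probability $0.98$, all errors are at most
\[
C\sqrt{N\log(2N)\log(2|\mathcal U|)}\,/\eps .
\]
The expected number of evaluations of each $f_t$ is at most $n+1$.
\end{proposition}

\begin{proof}
Put $\eps_0=\eps/6$, $\rho=1/(100|\mathcal U|)$, $J=6\log(e/\rho)$ and $s^2=NJ/(2\eps_0^2)$. At the start, draw independent weights $y_z$, $z\in\mathcal U$. Each equals $0$ with probability $1-\rho$, and otherwise has the density $\ell(y)=\frac{\eps_0}2e^{-\eps_0|y|}$. The nonzero weights can be listed by making geometric jumps through $\mathcal U$. Answer $f_t$ with
\[
\sum_if_t(x_i)+\sum_zy_zf_t(z)+N(0,s^2).
\]
The expected number of nonzero weights is $0.01$. This and a Gaussian tail bound give the claims on cost and accuracy.

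For privacy, fix the analyst and a sequence of answers $a_1,\dots,a_N$. This fixes the queries. If $h\in\RR^{\mathcal U}$ is the histogram of the data, the density of the transcript is proportional to
\[
\EE_y\exp\Big(-\frac1{2s^2}\sum_t\big(a_t-\ip{f_t}{h+y}\big)^2\Big).
\]
Changing one record moves two coordinates of $h$ by $1$. So it suffices to show that the logarithm of this expression is $3\eps_0$-Lipschitz in each coordinate $h_z$.

Condition on all weights except $y_z$. As a function of $x=h_z$, the expression becomes
\[
P(x)=(1-\rho)G(x)+\rho\,(G*\ell)(x),
\]
where $0<G\le1$ and $\log G$ is a quadratic polynomial with $(\log G)''\ge-N/s^2$. We claim that $|P'|\le3\eps_0P$. Since $|(G*\ell)'|\le\eps_0\,G*\ell$, this is clear when $u:=|G'(x)|/(\eps_0G(x))$ is at most $3$.

Suppose $u>3$. Move from $x$ a distance $v\in[0,J/\eps_0]$ in the direction in which $G$ increases. Then $Nv^2/(2s^2)\le\eps_0v$, so
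\[
G(x\pm v)\,e^{-\eps_0v}\ge G(x)\,e^{(u-2)\eps_0v}\ge G(x)\,e^{u\eps_0v/3}.
\]
Integrating over $v\in[J/(2\eps_0),J/\eps_0]$ gives
\[
\rho\,(G*\ell)(x)\ge\rho\,\frac J4\,e^{uJ/6}G(x)\ge uG(x).
\]
Thus $|G'(x)|\le\eps_0P(x)$, and $|P'(x)|\le2\eps_0P(x)$. This proves the claim. The resulting bounds on ratios of densities are preserved by averaging over the other weights.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
Clip each coordinate to $[-B,B]$ and round it toward zero to a multiple of $\alpha/(4\sqrt d)$. The resulting universe has $\log|\mathcal U|=\tilde O(d)$. With probability $0.99$, no record moves by more than $\alpha/4$.

For each direction run bisection on $[-R,R]$. At each step, compare a private estimate of the fraction of rounded records in $\{\ip x\theta\le t\}$ with $q$. Stop when the interval has length at most $\alpha$, and output its midpoint. This makes $N=\tilde O(M)$ counting queries. Answer them with Proposition \ref{prop:ghost} if $M>d$, and with $\Lap(N/\eps)$ noise otherwise. For the stated $n$, with probability $0.98$ all fractions are estimated within $L\alpha/16$.

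By the Vapnik--Chervonenkis inequality, with probability $0.99$ the original sample gives every halfspace its true mass within $L\alpha/16$. Let $Q$ be the true quantile and $F$ the marginal distribution function. On these events, the estimate at any $t\le Q-\alpha/2$ is at most
\[
F(Q-\alpha/4)+L\alpha/8\le q-L\alpha/8 .
\]
Likewise, it exceeds $q$ at any $t\ge Q+\alpha/2$. So the left endpoint of the bisection never exceeds $Q+\alpha/2$, and the right endpoint never falls below $Q-\alpha/2$. The output is therefore within $\alpha$ of $Q$.
\end{proof}

\begin{thebibliography}{BNS+16}
\small
\bibitem[BNS+16]{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem[BMZ22]{BMZ} O. Ben-Eliezer, D. Mikulincer and I. Zadik. Archimedes meets privacy: on privately estimating quantiles in high dimensions under minimal assumptions. arXiv:2208.07438.
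\bibitem[BLR08]{BLR} A. Blum, K. Ligett and A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
\bibitem[Bob99]{Bob99} S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 1999.
\bibitem[Bob10]{Bob10} S. Bobkov. Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields}, 2010.
\bibitem[BUV14]{BUV} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CWZ23]{CWZ} T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[DNT15]{DNT} C. Dwork, A. Nikolov and K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. \emph{Discrete Comput. Geom.}, 2015.
\bibitem[DR14]{DR} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
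\bibitem[Eld13]{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Fit26]{Fit} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
\bibitem[GM83]{GM} M. Gromov and V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
\bibitem[GRU12]{GRU} A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. TCC 2012.
\bibitem[HR10]{HR} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem[HT10]{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem[JLN+20]{JLNRSS} C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020.
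\bibitem[Kla23]{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[KS17]{KS} P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.
\bibitem[LL22]{LL} J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
\bibitem[LV07]{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[MR91]{MR} M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geom. Dedicata}, 1991.
\bibitem[Nar23]{Nar} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. Preprint, 2023.
\bibitem[RR10]{RR} A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
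\bibitem[Ull13]{Ull} J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.
\bibitem[Zou26]{Zou} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
\end{thebibliography}

\end{document}
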